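# Variational EM is inconsistent for mixed membership stochastic blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed membership stochastic blockmodels were introduced together with a variational EM algorithm (vEM), which remains a standard way to fit them. Variational estimators are known to be consistent when every node has a single community. We prove that vEM is inconsistent once communities overlap. Under the Dirichlet model itself, every fixed point has membership error and relative edge probability error bounded away from zero. This holds for any number of communities, any positive full-rank connectivity matrix and any diverging degree, so neither a better start nor exact optimization can help. In directed networks the failure can break symmetry: we give a model with identical sending and receiving memberships in which the global optimum declares almost every node on one side pure. Finally, we study the variant that keeps the two labels of each pair together, and find a sharp threshold in the Dirichlet hyperparameter $\alpha$. When each community has a positive fraction of pure nodes, its maximizer is consistent if and only if $\alpha<1/2$.

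**Keywords:** Community detection; consistency; mean-field approximation; overlapping directed network; variational EM

## 1. Introduction

Friendships, citations, hyperlinks and protein interactions are all recorded as networks, and finding their communities is a basic task of network analysis. The stochastic blockmodel (SBM) [1] and its directed version [2] give each node one community. Since real nodes often play several roles, Airoldi, Blei, Fienberg and Xing [3] proposed the mixed membership stochastic blockmodel (MMSB) and fitted it by a fully factorized variational EM algorithm, which we call vEM. Airoldi, Wang and Lin [4] extended both model and algorithm to separate row and column memberships.

Consistency theory for these models has been built on other methods, chiefly spectral ones [5, 6]. For the directed mixed membership stochastic blockmodel (DiMMSB), Qing and Wang [7] proved that their spectral algorithm DiSP is consistent. In their simulations vEM is usually much less accurate. In one experiment it is nevertheless the best method on the row side, while doing poorly on the column side. They could run vEM only on $60\times80$ networks. This leaves open whether its errors come from small samples, from local optima, or from the estimator itself.

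Without overlap, variational estimators are consistent and even optimal [8, 9, 10, 11]. With overlap, the closest work is by Zhong, Mukherjee and Sen [12], who hold the connectivity matrix fixed and study the Kullback–Leibler divergence to the posterior. They show that it is of order $n^2$ for the factorized family in a two-community example whose observed graph is complete. They also show that it is $O(n\log n)$ if the two labels of each pair are grouped, as in [13]. Neither statement determines whether the estimates converge to the truth. Variational bias has been found in state space models [14, 15], and an instability at bounded signal-to-noise ratio in topic models [16]. To our knowledge, the consistency of vEM under mixed membership blockmodels has been open.

Our contributions are as follows.

- **Balance identity:** We derive an exact relation that every fixed point satisfies, for every data matrix. It pushes fitted memberships to the boundary of the simplex.
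- **Inconsistency:** No fixed point of vEM is consistent, even under the correct prior. This covers the algorithms of both [3] and [4].
- **Spurious asymmetry:** In a symmetric two-community model, the global optimum of vEM erases the overlap on one side of the network.
- **Sharp threshold:** When there are pure nodes, grouping the labels restores consistency exactly when $\alpha<1/2$, at the rate proved for DiSP. For $\alpha\ge1/2$, all its interior fixed points are trivial, whatever the data.

Section 2 describes the model and Section 3 the algorithms. Section 4 states the results and Section 5 discusses them. Proofs are in the appendices.

***Notations.*** For a matrix $M$, we write $M'$, $\|M\|$, $\|M\|_F$ and $\|M\|_1$ for its transpose and its spectral, Frobenius and entrywise $\ell_1$ norms. The probability simplex $\Delta\subset\mathbb R^K$ has vertices $e_1,\dots,e_K$. For $x\in\Delta$ put $\underline x=\min_kx(k)$, and let $\Delta^\circ=\{x\in\Delta:\underline x>0\}$. For a matrix $f$ with positive entries, put
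$$\iota(f)=\max_{k,k',l,l'}\Big|\log\frac{f(k,l)f(k',l')}{f(k,l')f(k',l)}\Big|.$$
This vanishes exactly when $f$ has rank one. Positive constants $c,C$ do not depend on the network size and may change between lines. "With high probability" means with probability tending to one.

## 2. The model

Fix $K\ge2$. There are $n_r$ row nodes and $n_c$ column nodes, and $n=n_r+n_c$. The row memberships $x_i^*\in\Delta$ are i.i.d. from a law $\mu_r$, and the column memberships $y_j^*$ are i.i.d. from $\mu_c$. They form the rows of $\Pi_r$ and $\Pi_c$. The two samples may be dependent, or even equal. Given them, the entries of $A\in\{0,1\}^{n_r\times n_c}$ are independent with means
$$\Omega=\Pi_rP\Pi_c',\qquad P=\rho\tilde P,$$
where $\tilde P$ is fixed. Equivalently, each pair draws labels $z_{ij}\sim x_i^*$ and $w_{ij}\sim y_j^*$, and then $A_{ij}\sim\mathrm{Bernoulli}(P(z_{ij},w_{ij}))$.

### 2.1. Identifiability

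We assume the following throughout.

- **(I1)** $\tilde P$ is nonsingular and has positive entries.
- **(I2)** $\int xx'\,d\mu_r$ and $\int yy'\,d\mu_c$ are nonsingular.

We say that a law *has pure nodes* if it gives positive mass to every vertex. If both laws do, then (I2) holds and the model is identifiable [7].

**Definition 1.** A law $\mu$ on $\Delta$ is *overlapping* if it is carried by $\Delta^\circ\cup\{e_1,\dots,e_K\}$ and $\mu(\Delta^\circ)>0$. It is *gradually overlapping* if, in addition, $\mu(O\cap\Delta^\circ)>0$ for every neighborhood $O$ of every vertex that has positive mass.

Dirichlet and logistic normal laws are gradually overlapping, and remain so when pure nodes are added. The design of Experiment 1 in [7], with pure nodes and four mixed types, is overlapping. For $K=2$, every law that produces mixed nodes is overlapping.

### 2.2. Sparsity scaling

Fix any constants $0<b_-<\min\tilde P$ and $b_+>\max\tilde P$, and suppose that $\rho b_+$ is bounded away from one. Put $\mathcal B=[\rho b_-,\rho b_+]^{K\times K}\subset(0,1)^{K\times K}$.

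**Assumption 1.** $\rho\min(n_r,n_c)\to\infty$.

Some results use the following stronger condition.

**Assumption 2.** $n_r/n\to\gamma\in(0,1)$ and $\epsilon_n:=\sqrt{\log n/(n\rho)}\to0$.

## 3. Two variational algorithms

Both algorithms put Dirichlet priors with parameters $\alpha_r,\alpha_c\in(0,\bar\alpha]^K$ on the memberships, where $\bar\alpha$ is any fixed constant. We speak of a *symmetric prior* $\alpha$ when all $2K$ parameters equal a fixed number $\alpha$.

A *state* consists of a matrix $B\in\mathcal B$ and a product law $Q$ with the following factors:

- $\mathrm{Dir}(\alpha_r+N_i)$ for row $i$, where $N_i\in n_c\Delta$;
- $\mathrm{Dir}(\alpha_c+M_j)$ for column $j$, where $M_j\in n_r\Delta$;
- a law $q_{ij}$ for $(z_{ij},w_{ij})$, with marginals $\phi_{ij}$ and $\psi_{ij}$.

The objective is the evidence lower bound $\mathcal L$: the $Q$-expectation of the log joint density of data and latent variables under $B$, plus the entropy of $Q$. In **vEM** each $q_{ij}$ must equal $\phi_{ij}\otimes\psi_{ij}$. In **grouped vEM** it is arbitrary.

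Let $\Psi$ be the digamma function, and define $x_i,y_j\in\Delta^\circ$ by
$$x_i(k)\propto e^{\Psi(\alpha_r(k)+N_i(k))},\qquad y_j(l)\propto e^{\Psi(\alpha_c(l)+M_j(l))}.$$
Let $f_{ij}=B$ if $A_{ij}=1$, and $f_{ij}=1-B$ (entrywise) otherwise. Set
$$p_{ij}(k,l)=\frac{x_i(k)f_{ij}(k,l)y_j(l)}{x_i'f_{ij}y_j}.$$
The algorithms repeat the following steps. Each update maximizes $\mathcal L$ over one block of variables.

- `Label step.` Grouped vEM sets $q_{ij}=p_{ij}$, while vEM sets
$$\phi_{ij}(k)\propto x_i(k)\prod_lf_{ij}(k,l)^{\psi_{ij}(l)},\qquad \psi_{ij}(l)\propto y_j(l)\prod_kf_{ij}(k,l)^{\phi_{ij}(k)}.\tag{1}$$
- `Membership step.` Set $N_i=\sum_j\phi_{ij}$ and $M_j=\sum_i\psi_{ij}$.
- `M step.` Choose $B\in\mathcal B$ to maximize $\sum_{i,j,k,l}q_{ij}(k,l)\log f_{ij}(k,l)$.

A *fixed point* is a state satisfying all these equations. Every maximizer of $\mathcal L$ is a fixed point. So is the limit of every convergent run, whatever its start and its order of updates.

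The original algorithm of [3] is the *tied* version of vEM. There $\Pi_r=\Pi_c$, only pairs $i\ne j$ occur, and node $i$ has a single Dirichlet factor, with $N_i=\sum_j(\phi_{ij}+\psi_{ji})$ and $y_i=x_i$.

The estimates $\hat\Pi_r,\hat\Pi_c$ have rows $x_i',y_j'$, and $\hat\Omega=\hat\Pi_rB\hat\Pi_c'$. Reporting variational posterior means instead changes each row by $O(1/\min(n_r,n_c))$; see (A.1). We use the errors
$$\mathrm{err}_\Pi=\frac{\|\hat\Pi_r-\Pi_r\|_1}{n_r}+\frac{\|\hat\Pi_c-\Pi_c\|_1}{n_c},\qquad \mathrm{err}=\mathrm{err}_\Pi+\frac{\|B-P\|_1}{\rho},$$
where each right-hand side is minimized over relabelings of the fitted row and column communities.

**Remark 1.** The algorithms are often run without the constraint $B\in\mathcal B$. An unconstrained fixed point with $B\in\mathcal B$ is a fixed point in our sense, and one with $B\notin\mathcal B$ already has $\mathrm{err}\ge c$. Our lower bounds on $\mathrm{err}$ therefore also hold without the constraint.

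## 4. Theoretical results for vEM

Moving all row memberships toward the center of $\Delta$ changes $\hat\Omega$ in the same way as moving the rows of $B$ toward their average. The likelihood cannot distinguish the two moves, but vEM can. Its M step sees an arithmetic mean where its label step sees a geometric mean. To make this precise, let $d_i=\sum_jA_{ij}$ and
$$D_i=\sum_j\sum_{h,k,l}q_{ij}(h,l)\Big(\frac{f_{ij}(k,l)}{f_{ij}(h,l)}-1\Big),\qquad T_i=\sum_j\sum_k\Big(1-\frac{\phi_{ij}(k)}{x_i(k)}\Big).$$

**Lemma 1 (Balance identity).** *For every binary matrix $A$, each fixed point of either algorithm satisfies the following.*

1. *$\sum_iD_i\le0$, with equality if $B$ is interior to $\mathcal B$.*
2. *For grouped vEM, $D_i+T_i=0$. For vEM, $D_i+T_i\ge c\sum_j\underline y_j\,\iota(f_{ij})^2$.*
3. *$|T_i|\le C\min\{1/\underline x_i,\ d_i+n_c\rho\}$.*

Suppose that $B$ is far from rank one and many columns are well mixed. Parts 1 and 2 then force $\sum_iT_i$ to be as large as the number of edges. By part 3, this requires many rows with a coordinate of order at most $1/(n_c\rho)$, whether or not the true memberships have one. This mechanism gives our main theorem.

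**Theorem 1 (Inconsistency).** *Let Assumption 1 hold, and let $\mu_r$ and $\mu_c$ be overlapping. There is $c>0$ such that, with high probability, the following hold simultaneously for all $\alpha_r,\alpha_c\in(0,\bar\alpha]^K$ and all fixed points of vEM.*

*(a) $\mathrm{err}\ge c$.*

*(b) If $\mu_r$ or $\mu_c$ is gradually overlapping, then $\mathrm{err}_\Pi\ge c$.*

*(c) If both laws have densities on $\Delta$, then $\|\hat\Omega-\Omega\|_F\ge c\|\Omega\|_F$.*

*The same is true of the tied algorithm.*

All three parts apply to Dirichlet memberships, with true, misspecified or estimated hyperparameters. Part (c) shows that the error is not a matter of parametrization, since the predicted edge probabilities are wrong as well.

We next describe what the optimum does instead. When rows and columns are the same nodes, Qing and Wang [7] measure asymmetry by $\mathrm{MHamm}=\min_O\|\hat\Pi_rO-\hat\Pi_c\|_1/n_r$, where $O$ ranges over permutation matrices. They also report the fractions $\tau_r,\tau_c$ of nodes whose largest membership is at most $0.8$.

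**Theorem 2 (Spurious asymmetry).** *Let $K=2$, $b_-<1<b_+$, $\mu_r=\mu_c=\mathrm{Dir}(1,1)$ and*
$$\tilde P=\begin{pmatrix}1+\delta&1-\delta\\1-\delta&1+\delta\end{pmatrix}.$$
*Let Assumption 2 hold with $\rho\to0$, and use any symmetric prior. There are $\delta_0,c>0$ such that, for each fixed $\delta\in(0,\delta_0)$, the global maximizers of the vEM objective satisfy*
$$\min\Big\{\frac1{n_r}\sum_i\underline x_i,\ \frac1{n_c}\sum_j\underline y_j\Big\}\to0\quad\text{in probability.}$$
*If $\Pi_r=\Pi_c$, then also $\mathrm{MHamm}\ge c$ with high probability.*

Thus $\min(\tau_r,\tau_c)\to0$, although both true fractions tend to $0.6$. The collapsed side has average $\ell_1$ error at least $1/2-o(1)$. When $\Pi_r=\Pi_c$, the true asymmetry is zero, so the reported one is produced entirely by the method.

Grouping removes the gap between the two means in Lemma 1. What remains is decided by the prior. Let $\mathcal L^\circ$ be the objective at the *oracle state*, given by $N_i=n_cx_i^*$, $M_j=n_ry_j^*$, $B=P$ and $q_{ij}=p_{ij}$.

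**Theorem 3 (Sharp threshold).** *Consider grouped vEM with a symmetric prior $\alpha$.*

*(a) Let $\alpha\ge1/2$. For every binary matrix $A$, a fixed point with $B$ interior to $\mathcal B$ has $x_i=y_j=(1/K,\dots,1/K)'$ for all $i,j$. Under Assumption 1, with high probability every fixed point has $\mathrm{err}_\Pi\ge c$.*

*(b) Let $\alpha<1/2$, let Assumption 2 hold, and let both laws have pure nodes. With high probability, every state with $\mathcal L\ge\mathcal L^\circ-n\sqrt{\log n}$ satisfies*
$$\mathrm{err}\le C\sqrt{\frac{\log n}{n\rho}}.$$
*This includes every global maximizer, and every iterate of a run started from such a state.*

**Corollary 1.** *Under the conditions of Theorem 3(b), suppose that both laws are carried by $\Delta^\circ$ and the vertices, which is automatic for $K=2$. Then the global maximizer of vEM has $\mathrm{err}\to0$ in probability if and only if at least one side has no mixed nodes.*

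**Remark 2.** The value $1/2$ comes from the approximation $e^{\Psi(t)}\approx t-1/2$. Its effect on smoothing and sparsity in latent Dirichlet allocation is known [17, 18]. Theorem 3 shows that in blockmodels it decides consistency. Part (a) is compatible with [12], where $B$ is not estimated. The rate in (b) is that of Corollary 1 in [7], though we bound the average error and they bound the node-wise error.

## 5. Discussions

The consistency of variational EM for the SBM does not extend to overlapping communities. Even a run started at the truth can only converge to a wrong answer. Fractions of mixed nodes and measures of asymmetry computed from vEM should therefore be treated with caution. Grouping the labels and taking $\alpha<1/2$ is a small change to the algorithm, and our results show that neither half of it suffices alone.

Several questions remain. First, our lower bounds come from compactness, so their constants are not explicit. Second, Theorem 1 does not cover laws with mass on intermediate faces of the simplex. Third, we have not settled grouped vEM with $\alpha<1/2$ when pure nodes are a vanishing fraction. Lastly, we do not know the full range of contrasts and membership laws for which one side collapses.

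## Appendix A. Basic properties of the algorithms

The series $\Psi'(t)=\sum_{s\ge0}(t+s)^{-2}$ gives $\Psi'(t)>1/t$ for $t>0$, and $\Psi'(t)<1/(t-\frac12)$ for $t>\frac12$. Since $\Psi(t)-\log t\to0$, we get $t-\frac12<e^{\Psi(t)}<t$ for all $t>0$. Hence, in every state,
$$|N_i(k)-n_cx_i(k)|\le C,\qquad |M_j(l)-n_ry_j(l)|\le C.\tag{A.1}$$
By the definition of $\mathcal B$, the ratio of any two entries of $f_{ij}$ is
$$e^{O(A_{ij}+\rho)}.\tag{A.2}$$

Suppose that $q=\phi\otimes\psi$ satisfies (1), and drop the indices $i,j$. Put
$$J(k,l)=\sum_{k',l'}\phi(k')\psi(l')\log\frac{f(k,l)f(k',l')}{f(k,l')f(k',l)}.$$
Then $|J|\le\iota(f)$ and $\mathbb E_qJ=0$. Taking logarithms in (1) shows that $\log(p/q)-J$ is constant. Therefore
$$p=\frac{q\,e^J}{\mathbb E_qe^J},\qquad \mathrm{KL}(q\|p)=\log\mathbb E_qe^J.\tag{A.3}$$

### A.1. Proof of Lemma 1

*Part 1.* Replace row $h$ of $B$ by $(1-t)B(h,:)+tB(k,:)$. The result lies in $\mathcal B$ for $t\in[0,1]$, and also for small negative $t$ if $B$ is interior. Since $f_{ij}$ is affine in $B$, the M step objective has derivative
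$$\sum_{i,j,l}q_{ij}(h,l)\big(f_{ij}(k,l)/f_{ij}(h,l)-1\big)$$
at $t=0$. This is at most zero, and is zero in the interior case. Sum over $h$ and $k$.

*Part 2.* Fix $i,j$, and put $Z_{hk}(l)=\log(f(k,l)/f(h,l))$. If $q=p$, then
$$\sum_lq(h,l)e^{Z_{hk}(l)}=x(h)\phi(k)/x(k).$$
Summing over $h,k,j$ gives $D_i=-T_i$.

For vEM, (1) gives instead $\phi(h)\exp(\mathbb E_\psi Z_{hk})=x(h)\phi(k)/x(k)$. Hence
$$D_i+T_i=\sum_j\sum_{h,k}\phi_{ij}(h)\big\{\mathbb E_{\psi_{ij}}e^{Z_{hk}}-e^{\mathbb E_{\psi_{ij}}Z_{hk}}\big\}.$$
By (A.2), $Z_{hk}$ is bounded and $\psi(l)\ge c\,y(l)$. So each brace is at least
$$c\operatorname{Var}_\psi Z_{hk}\ge c\,\underline y\,(\max Z_{hk}-\min Z_{hk})^2.$$
Since $Z_{k'k}=Z_{hk}-Z_{hk'}$, for every $h$ some $Z_{hk}$ has range at least $\iota(f)/2$. Part 2 follows.

*Part 3.* The membership step gives $T_i=\sum_k(n_cx_i(k)-N_i(k))/x_i(k)$, so the first bound follows from (A.1). The second follows from $\phi_{ij}(k)/x_i(k)=e^{O(A_{ij}+\rho)}$. ∎

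### A.2. Decomposition of the objective

Put
$$\ell(\Theta)=\sum_{i,j}\{A_{ij}\log\Theta_{ij}+(1-A_{ij})\log(1-\Theta_{ij})\},\qquad S=\sum_{i,k}\log(1+N_i(k))+\sum_{j,l}\log(1+M_j(l)).$$
Note that $0\le S\le Kn\log n$.

**Lemma 2.** *For a symmetric prior there is a number $C_n$, independent of the state, such that uniformly over states*
$$\mathcal L=C_n+\ell(\hat\Omega)-\sum_{i,j}\mathrm{KL}(q_{ij}\|p_{ij})-(\tfrac12-\alpha)S+O(n).$$

*Proof.* Under $\mathrm{Dir}(\alpha+N_i)$, the expected logarithm of coordinate $k$ is $\log x_i(k)+s_i$ for some scalar $s_i$. The terms of $\mathcal L$ that involve labels therefore sum to $\ell(\hat\Omega)-\sum\mathrm{KL}(q_{ij}\|p_{ij})+n_c\sum_is_i$, plus the column analogue of the last term.

The remaining terms are minus the divergences of the Dirichlet factors from the prior. For row $i$ this divergence is $n_cs_i+R_i$, where
$$R_i=\log\Gamma(K\alpha+n_c)+\sum_k\{N_i(k)\log x_i(k)-\log\Gamma(\alpha+N_i(k))\}+O(1).$$
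Thus $s_i$ cancels. We have $\log x_i(k)=\Psi(\alpha+N_i(k))-\log n_c+O(1/n_c)$. By Stirling's formula, uniformly in $t\ge0$,
$$t\Psi(\alpha+t)-\log\Gamma(\alpha+t)=t+(\tfrac12-\alpha)\log(1+t)+O(1).$$
Hence $R_i=(K\alpha-\frac12)\log n_c+(\frac12-\alpha)\sum_k\log(1+N_i(k))+O(1)$. The columns are treated in the same way. ∎

## Appendix B. Passing to the limit

Let Assumption 1 hold and put $m=n_rn_c\rho$, so that $n=o(m)$. For sets $I,J$ of rows and columns and $t\le1$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{I\times J}(A_{ij}-\Omega_{ij})\Big|>tm\Big)\le2e^{-ct^2m}.$$
There are $2^n$ pairs $(I,J)$. So there are events $\mathcal E_n$, of probability tending to one, on which all these sums are uniformly $o(m)$. We also require on $\mathcal E_n$ that the empirical membership laws are within Wasserstein distance $o(1)$ of $\mu_r$ and $\mu_c$.

On $\mathcal E_n$ we have
$$\sum_{i\in I}d_i\le C|I|n_c\rho+o(m),\qquad \sum_{i\in I}\sum_j(A_{ij}-\Omega_{ij})g(x_i,y_j)=o(m).\tag{B.1}$$
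This is uniform over $I$, over all points $x_i,y_j\in\Delta$, and over $g$ in any bounded equicontinuous family. Indeed, partition $\Delta$ into finitely many cells so that every $g$ varies by at most $\varepsilon$ on products of cells. The second sum is then $O(\varepsilon m)+o(m)$, and $\varepsilon$ is arbitrary. In particular, $I$, $g$ and the points may depend on $A$.

We prove each probabilistic assertion by contradiction. If it fails, we can choose a subsequence of outcomes in $\mathcal E_n$, and states, that violate it. Along a further subsequence:

- $B/\rho\to\tilde B$;
- the empirical law of $(x_i^*,x_i)$ converges to the law of a pair $(X,U)$, with $X\sim\mu_r$;
- the empirical law of $(y_j^*,y_j)$ converges to the law of a pair $(Y,V)$, with $Y\sim\mu_c$.

We take $(X,U)$ independent of $(Y,V)$. If $\mathrm{err}_\Pi\to0$ or $\mathrm{err}\to0$, we first apply the minimizing relabeling, so that $U=X$ and $V=Y$.

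**Lemma 3.** *If $\|\hat\Omega-\Omega\|_F=o(\|\Omega\|_F)$, then $\tilde B$ is nonsingular, and $U=H_rX$, $V=H_cY$ almost surely for some nonsingular matrices $H_r,H_c$.*

*Proof.* In the limit, $U'\tilde BV=X'\tilde PY$ almost surely. Multiply by $Y'$ and integrate over $(Y,V)$ to get $U'\tilde B\,\mathbb EVY'=X'\tilde P\,\mathbb EYY'$. By (I1) and (I2), the right side has a nonsingular second moment matrix. Hence $\tilde B\,\mathbb EVY'$ is nonsingular, and we can solve for $U$. The argument for $V$ is symmetric. ∎

**Lemma 4.** *If the states are fixed points with $\mathrm{err}_\Pi\to0$ and $\max_{i,j,k,l}|q_{ij}(k,l)/p_{ij}(k,l)-1|\to0$, then $\tilde B=\tilde P$.*

*Proof.* Differentiating the M step objective in the direction $P-B$ gives
$$0\ge\sum_{i,j,k,l}q_{ij}(k,l)\frac{(2A_{ij}-1)(P-B)(k,l)}{f_{ij}(k,l)}.$$
The fractions are $O(A_{ij}+\rho)$, so replacing $q$ by $p$ costs $o(m)$. The sum becomes
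$$\sum_{i,j}(A_{ij}-\hat\Omega_{ij})\frac{x_i'(P-B)y_j}{\hat\Omega_{ij}(1-\hat\Omega_{ij})}.$$
This fraction is a uniformly bounded and Lipschitz function of $(x_i,y_j)$. At a further cost $o(m)$, we replace $A_{ij}$ by $\Omega_{ij}$ using (B.1), and then $\Omega_{ij}$ by $x_i'Py_j$ using $\mathrm{err}_\Pi\to0$. Dividing by $m$ gives $\mathbb E(X'(\tilde P-\tilde B)Y)^2\le0$. Now apply (I2). ∎

## Appendix C. Proof of Theorem 1

Lemma 1(3) and (B.1) show that, for every fixed $s>0$ and every set $I$ of rows,
$$\sum_{i\in I}|T_i|\le Cn_c\rho\,\#\{i\in I:\underline x_i\le s\}+o(m).\tag{C.1}$$
If $\mathbb E\underline V>0$ and $|I|\ge cn_r$, then Lemma 1(2) and (B.1) give
$$\sum_{i\in I}(D_i+T_i)\ge cm\{\iota(B)^2+\iota(1-B)^2\}.\tag{C.2}$$
Together with $\sum_iD_i\le0$, this yields
$$\mathbb E\underline V>0\ \text{ and }\ \sum_iT_i=o(m)\quad\Longrightarrow\quad\iota(B)\to0,\ \ \iota(1-B)\to0.\tag{C.3}$$
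In that case $\tilde B$ has rank one.

### C.1. Proof of part (c)

Suppose $\|\hat\Omega-\Omega\|_F=o(\|\Omega\|_F)$. By Lemma 3, each coordinate of $U$ is a nonzero linear form in $X$. Since $X$ has a density, $\underline U>0$ almost surely. Likewise $\underline V>0$. By (C.1),
$$\limsup m^{-1}\sum_i|T_i|\le C\,\mathbb P(\underline U\le s),$$
and the right side tends to zero with $s$. By (C.3), $\tilde B$ has rank one, which contradicts Lemma 3.

### C.2. Rows near a vertex

For parts (a) and (b), we suppose $\mathrm{err}_\Pi\to0$. Then $U=X$, $V=Y$ and $\mathbb E\underline V>0$.

Fix a small $\eta>0$. For each vertex $e_h$ with positive $\mu_r$-mass, let
$$I_h=\{i:\|x_i-e_h\|_1\le\eta,\ \|x_i^*-e_h\|_1\le\eta\}.$$
Let $I_0$ contain all other rows. Since $\mu_r(\Delta^\circ)>0$, we have $|I_0|\ge cn_r$, with $c$ independent of small $\eta$.

The limiting fraction of rows that lie in $I_0$ and have $\underline x_i\le s$ is at most
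$$\mu_r\{x:\underline x\le s,\ \|x-e_h\|_1\ge\eta\text{ for every such }h\}.$$
This tends to zero with $s$, because $\mu_r$ is overlapping. So (C.1) gives
$$\sum_{i\in I_0}|T_i|=o(m).\tag{C.4}$$

For $i\in I_h$, (1) and (A.2) give
$$\phi_{ij}=e_h+O(\eta),\qquad\psi_{ij}=\psi^h_{ij}+O(\eta),\qquad\text{where }\ \psi_{ij}^h(l)=\frac{f_{ij}(h,l)y_j(l)}{e_h'f_{ij}y_j}.\tag{C.5}$$
This holds for every solution of (1), so no uniqueness is needed.

### C.3. Proof of part (a)

Suppose $\mathrm{err}\to0$, so that also $\tilde B=\tilde P$. For $i\in I_h$, (C.5) and (A.2) give
$$D_i=\sum_j\sum_k\Big(\frac{e_k'f_{ij}y_j}{e_h'f_{ij}y_j}-1\Big)+O\big(\eta(d_i+n_c\rho)\big).$$
The sum over $k$ equals $(A_{ij}-e_h'By_j)\,g(y_j)$, where
$$g(y)=\sum_k\frac{(e_k-e_h)'By}{e_h'By\,(1-e_h'By)}$$
is uniformly bounded and Lipschitz. The average of $|\Omega_{ij}-e_h'By_j|$ over $j$ is $O(\eta\rho)+o(\rho)$. Thus (B.1) gives $\sum_{i\in I_h}D_i=O(\eta m)+o(m)$.

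On the other hand, (C.2) and (C.4) give $\sum_{i\in I_0}D_i\ge cm\,\iota(\tilde P)^2-o(m)$, and $\iota(\tilde P)>0$ by (I1). For small $\eta$ we obtain $\sum_iD_i>0$, contradicting Lemma 1(1).

### C.4. Proof of part (b)

By symmetry, suppose that $\mu_r$ is gradually overlapping. We now know nothing about $\tilde B$. For $i\in I_h$, (1), (A.2) and (C.5) give
$$\frac{\phi_{ij}(k)}{x_i(k)}=\prod_l\Big(\frac{f_{ij}(k,l)}{f_{ij}(h,l)}\Big)^{\psi^h_{ij}(l)}+O\big(\eta(A_{ij}+\rho)\big).$$
Consequently
$$T_i=\sum_j\{A_{ij}t_1(y_j)+(1-A_{ij})\rho\,t_0(y_j)\}+O\big(\eta(d_i+n_c\rho)\big).$$
Here $t_0,t_1$ depend only on $B,\rho,h$, and are uniformly bounded and Lipschitz by (A.2).

Now apply (B.1) and $\Omega_{ij}=e_h'Py_j^*+O(\eta\rho)$. There is a number $\nu_h$, depending on the state but not on $\eta$, such that for every $I\subseteq I_h$,
$$\sum_{i\in I}T_i=|I|n_c\rho\,(\nu_h+O(\eta))+o(m).\tag{C.6}$$

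Take $I=\{i\in I_h:\underline x_i>s\}$. By gradual overlap, this set contains a positive fraction of the rows when $s$ is small. By (C.1), the left side of (C.6) is then $o(m)$. Hence $\limsup|\nu_h|\le C\eta$ for every $\eta$, so $\nu_h\to0$.

Next take $I=I_h$ in (C.6), add (C.4), and let $\eta\to0$. This gives $\sum_iT_i=o(m)$. By (C.3), $\tilde B$ has rank one and $\max_{i,j}\iota(f_{ij})\to0$. By (A.3), $q_{ij}/p_{ij}\to1$ uniformly. Lemma 4 then gives $\tilde B=\tilde P$, contradicting (I1).

### C.5. The tied algorithm

Define $D_i^c,T_i^c$ like $D_i,T_i$, with the roles of rows and columns exchanged. Parts 1 and 2 of Lemma 1 use only the label step and the M step, so they hold for both pairs of quantities. The tied membership step gives
$$T_i+T_i^c=\sum_k\{2(n_r-1)-N_i(k)/x_i(k)\}.$$
Hence part 3 holds for this sum, with $d_i$ the total degree.

Repeat the proof with $D_i+D_i^c$ and $T_i+T_i^c$. The expansions near a vertex apply to each summand separately, and the two numbers $\nu_h$ add. Omitting the pairs $i=j$ changes the sums in (B.1) by $o(m)$. ∎

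## Appendix D. Proof of Theorem 2

### D.1. Two elementary inequalities

Let $\xi$ be uniform on $[-1,1]$, and let $u\in[0,1]$ be a nonconstant variable on the same space. Write
$$\bar u=\mathbb Eu,\quad\tilde u=u-\bar u,\quad\sigma_u^2=\operatorname{Var}u,\quad\kappa_u=\mathbb E[u(1-u)],\quad s_u=\bar u(1-\bar u)=\sigma_u^2+\kappa_u.$$
Put $a_u=\sigma_u^2/s_u$ and $r_u=3\operatorname{Cov}(\xi,u)^2/s_u$. Define the continuous function
$$R(a)=a\quad(a\le\tfrac13),\qquad R(a)=\tfrac34\big(1-\tfrac34(1-a)^2\big)^2\quad(a\ge\tfrac13).$$

**Lemma 5.** *We have $r_u\le\min\{R(a_u),3s_u\}$. Moreover, for $a,b\in(0,1]$,*
$$R(a)R(b)\le\tfrac34\{ab+(1-a)(1-b)\},$$
*with equality only if $\max(a,b)=1$ and $\min(a,b)\le1/3$.*

*Proof.* Cauchy–Schwarz gives $r_u\le a_u$. Replacing $\xi$ by $-\xi$ if necessary, assume $\operatorname{Cov}(\xi,u)\ge0$. Let $\xi_0=1-2\bar u$ and $e=|u-\mathbf 1\{\xi>\xi_0\}|$. The indicator has mean $\bar u$, so
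$$\operatorname{Cov}(\xi,u)=s_u-\mathbb E[|\xi-\xi_0|e].$$
For $t>0$ we have $te(1-e)-|\xi-\xi_0|e\le(t-|\xi-\xi_0|)_+^2/(4t)$, and the right side has expectation at most $t^2/12$. Since $\mathbb E[e(1-e)]=\kappa_u$, optimizing over $t$ gives $\mathbb E[|\xi-\xi_0|e]\ge3\kappa_u^2$. Hence
$$r_u\le3s_u\big(1-3(1-a_u)^2s_u\big)^2\le3s_u.$$
For $a_u\ge1/3$, the middle expression increases in $s_u\in[0,1/4]$. This proves the first claim.

If $b\le1/3$, then $R(a)R(b)\le\frac34b$, while $ab+(1-a)(1-b)\ge b(2-a)$. This settles the second claim in that case, and the case $a\le1/3$ is symmetric.

Otherwise put $s=\frac32(1-a)$ and $t=\frac32(1-b)$. It suffices to show that
$$E(s,t)=108-72(s+t)+96st-(3-s^2)^2(3-t^2)^2$$
is positive on $[0,1]^2$, except for zeros at $(0,1)$ and $(1,0)$. Fix $s+t$. Then $(3-s^2)(3-t^2)=(3+st)^2-3(s+t)^2$ is positive and strictly convex in $st$, so $E$ is strictly concave in $st$. We therefore need only check the extreme cases $s=0$, $t=1$ and $s=t$:
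$$E(0,t)=9(1-t)^3(3+t),\qquad E(s,1)=24s+24s^2-4s^4,$$
$$E(t,t)\ge g(t):=3(3-8t)^2+12t^2-54t^4.$$
Clearly $g>0$ when $t^2<2/9$, which covers $[0,0.45]$. The derivative $g'(t)=-144+408t-216t^3$ is concave, and is positive at $0.45$ and at $1$. So $g>0$ on $[0.45,1]$ as well. ∎

### D.2. The limiting problem

Write $\xi=2X(1)-1$, $\zeta=2Y(1)-1$, $u=U(1)$ and $v=V(1)$. Put $\omega=X'\tilde PY=1+\delta\xi\zeta$ and
$$\beta(u,v)=U'\tilde BV=\beta_0+\beta_1\tilde u+\beta_2\tilde v+\beta_3\tilde u\tilde v.$$
Let $\theta=\det\tilde B=\beta_0\beta_3-\beta_1\beta_2$ and $\lambda=\max_{k,l}|\log\tilde B(k,l)|\le C$.

Let $G(u,v)$ be the minimum of $\mathrm{KL}(q\|p)$ over product laws $q$, where $p(k,l)\propto U(k)\tilde B(k,l)V(l)$. By (1), the minimum may be taken over bounded exponential tilts of $U$ and $V$. Hence $G$ is continuous in $(u,v,\tilde B)$.

If a variable $Z$ has range $O(\lambda)$, then
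$$\log\mathbb Ee^Z-\mathbb EZ=\tfrac12e^{O(\lambda)}\operatorname{Var}Z,\tag{D.1}$$
because the second derivative of $\log\mathbb Ee^{tZ}$, for $t\in[0,1]$, is the variance under a law with density $e^{O(\lambda)}$. For $K=2$, the variable $J$ in (A.3) is the product of the two centered label indicators and the log cross ratio of $\tilde B$. That log cross ratio is $e^{O(\lambda)}\theta$. Thus
$$G(u,v)=\tfrac12e^{O(\lambda)}\theta^2u(1-u)v(1-v).\tag{D.2}$$
In the same way, the minimal divergence for a non-edge is $O(\rho^2)$.

Now use Lemma 2, (B.1), $\rho\to0$ and $n\log n=o(m)$. After optimizing the $q_{ij}$ and subtracting a term independent of the state, $\mathcal L/m$ converges to
$$F=\mathbb E[\omega\log\beta-\beta+1-\omega G]=\delta\,\mathbb E[\xi\zeta\log\beta]-\mathbb E[\beta-1-\log\beta]-\mathbb E[\omega G].$$
Every pair of couplings $(\xi,u)$, $(\zeta,v)$ is a limit of states. To see this, take points whose empirical law converges to the coupling, and match their first coordinates optimally to the true memberships. Therefore every limit of global maximizers maximizes $F$ over all couplings and all $\tilde B\in[b_-,b_+]^{2\times2}$.

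It suffices to prove the following claim.

> For small $\delta$, every maximizer of $F$ satisfies $\kappa_u=0$ and $\sigma_u-\sigma_v\ge c$, possibly after exchanging the sides.

Indeed, $\kappa_u=0$ gives the first assertion of the theorem. The second follows because, under either labeling,
$$\frac1{n_r}\sum_i|x_i(1)-y_i(1)|\ge\frac1{n_r}\sum_i(x_i(1)-y_i(1))^2\ge(\sigma_u-\sigma_v)^2-o(1).$$

### D.3. Proof of the claim

Take any sequence $\delta\to0$ with corresponding maximizers. It is enough to prove the conclusion along a subsequence.

*Rounding.* Replace $u$ by a Bernoulli variable with conditional mean $u$. This preserves $\mathbb E\beta$ and makes $G$ zero. By (D.1), it lowers the conditional mean of $\log\beta$ by $\frac12e^{O(\lambda)}u(1-u)(\beta_1+\beta_3\tilde v)^2$. By (D.2), $F$ therefore increases by at least
$$\tfrac12\kappa_u\big\{e^{-C(\lambda+\delta)}\theta^2\kappa_v-e^{C(\lambda+\delta)}(\beta_1^2+\beta_3^2\sigma_v^2)\big\}.\tag{D.3}$$
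So a maximizer has $\kappa_u=0$ whenever the brace is positive.

*A priori bounds.* The choice $u=\mathbf 1\{\xi>0\}$, $v=(1+\zeta)/2$, $\beta=1+2\delta\tilde u\tilde v$ gives
$$\max F\ge\delta^2/24-O(\delta^3).\tag{D.4}$$
With $\|\cdot\|_2$ the $L^2$ norm, we also have $F\le C\delta\|\beta-1\|_2-c\|\beta-1\|_2^2-c\,\theta^2\kappa_u\kappa_v$. Hence a maximizer satisfies $\theta^2\kappa_u\kappa_v=O(\delta^2)$ and
$$\|\beta-1\|_2^2=(\beta_0-1)^2+\beta_1^2\sigma_u^2+\beta_2^2\sigma_v^2+\beta_3^2\sigma_u^2\sigma_v^2=O(\delta^2).\tag{D.5}$$
In particular $|\theta|\sigma_u\sigma_v\le C\delta$.

Since $\partial_u\partial_v\log\beta=\theta/\beta^2$ and $\mathbb E\xi=\mathbb E\zeta=0$, we have $|\mathbb E[\xi\zeta\log\beta]|\le C|\theta|\,\mathbb E|\tilde u|\,\mathbb E|\tilde v|$. With (D.4), this gives
$$c\delta\le|\theta|\,\mathbb E|\tilde u|\,\mathbb E|\tilde v|\le|\theta|\sigma_u\sigma_v\le C\delta.$$
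Using $\mathbb E|\tilde u|\le2s_u$, we obtain
$$|\theta|\sigma_u\sigma_v\asymp\delta,\quad\kappa_u\kappa_v\le C\sigma_u^2\sigma_v^2,\quad\sigma_u\le C(\sigma_u^2+\kappa_u),\quad\sigma_v\le C(\sigma_v^2+\kappa_v).\tag{D.6}$$
After passing to a subsequence and possibly exchanging the sides, one of two cases holds.

*Case 1: $\sigma_v\to0$.* By (D.6) we get in turn $\kappa_v/\sigma_v^2\to\infty$, then $\kappa_u=o(\sigma_u^2)$, and then $\sigma_u\ge c$. Now (D.5) gives $\beta_1^2+\beta_3^2\sigma_v^2=O(\delta^2)$, whereas $\theta^2\kappa_v/\delta^2\to\infty$. So the brace in (D.3) is positive, and the claim holds.

*Case 2: $\sigma_u,\sigma_v\ge c$.* By (D.5) and (D.6), $\lambda=O(\delta)$, $\theta=\beta_3+O(\delta^2)$ and $|\beta_3|\asymp\delta$. Expand $F$ and then maximize the resulting quadratic in $\beta_3$:
$$\begin{aligned}F&=\delta\beta_3\operatorname{Cov}(\xi,u)\operatorname{Cov}(\zeta,v)-\tfrac12\|\beta-1\|_2^2-\tfrac12\beta_3^2\kappa_u\kappa_v+O(\delta^3)\\&\le\frac{\delta^2}{18}\,\frac{r_ur_v}{a_ua_v+(1-a_u)(1-a_v)}-\tfrac12(\beta_1^2\sigma_u^2+\beta_2^2\sigma_v^2)+O(\delta^3).\end{aligned}$$
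By Lemma 5, the first term is at most $\delta^2/24$. Comparison with (D.4) forces $\beta_1,\beta_2=o(\delta)$, and equality in Lemma 5 in the limit.

Since $a_u,a_v\ge c$, we may thus assume $a_u\to1$, $\limsup a_v\le1/3$ and $r_u\to3/4$. Then $\sigma_v^2\le(\frac12+o(1))\kappa_v$, so the brace in (D.3) is positive. Finally, $r_u\le3s_u$ gives $\sigma_u\to1/2$, while $\sigma_v^2\le1/12+o(1)$. ∎

## Appendix E. Proofs for grouped vEM

### E.1. Proof of Theorem 3(a)

If $B$ is interior, Lemma 1 gives $\sum_iT_i=0$. Fix $i$ and put $w_k=e^{\Psi(\alpha+N_i(k))}$. Then
$$T_i=K\sum_kN_i(k)-\Big(\sum_kw_k\Big)\sum_k\frac{N_i(k)}{w_k}=\sum_{h<k}(w_h-w_k)\Big(\frac{N_i(h)}{w_h}-\frac{N_i(k)}{w_k}\Big).$$
For $\alpha\ge1/2$ and $t>0$ we have $\Psi'(\alpha+t)<1/t$. So both $e^{\Psi(\alpha+t)}$ and $te^{-\Psi(\alpha+t)}$ are strictly increasing. Thus $T_i\ge0$, with equality only if the coordinates of $N_i$ are equal. Every $x_i$ is therefore uniform, and by symmetry so is every $y_j$.

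Now suppose that a sequence of fixed points has $\mathrm{err}_\Pi\to0$. Lemma 4 gives $\tilde B=\tilde P$, so $B$ is eventually interior. Then $X=U$ is constant, contradicting (I2). ∎

### E.2. A likelihood bound

**Lemma 6.** *Under Assumption 2,*
$$\mathbb E\sup_\Theta\big\{\ell(\Theta)-\ell(\Omega)+c\|\Theta-\Omega\|_F^2/\rho\big\}\le Cn,$$
*where $\Theta$ ranges over matrices of rank at most $K$ with entries in $[\rho b_-,\rho b_+]$.*

*Proof.* We use two published results.

- *Contraction* [19, Lemma 5]. Let $\varepsilon_a$ be independent uniform signs, and suppose $|g_a(\Theta)-g_a(\bar\Theta)|\le|h_a(\Theta)-h_a(\bar\Theta)|$ for all $a,\Theta,\bar\Theta$. Then $\mathbb E\sup\{\Phi+\sum_a\varepsilon_ag_a\}\le\mathbb E\sup\{\Phi+\sum_a\varepsilon_ah_a\}$ for any deterministic function $\Phi$ of $\Theta$.
- *Norm bound* [20, Corollary 3.12]. Let $Z$ be a symmetric $n\times n$ matrix whose upper entries are independent, symmetrically distributed and bounded by one. If the variances in each row sum to at most $\sigma^2$, then $\mathbb P(\|Z\|\ge3\sigma+t)\le ne^{-ct^2}$.

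Condition on the memberships, and put $g_{ij}=\operatorname{logit}\Theta_{ij}-\operatorname{logit}\Omega_{ij}$. This is $C/\rho$-Lipschitz in $\Theta_{ij}$, and
$$\ell(\Theta)-\ell(\Omega)=\sum_{i,j}(A_{ij}-\Omega_{ij})g_{ij}-\sum_{i,j}\mathrm{KL}\big(\mathrm{Ber}(\Omega_{ij})\|\mathrm{Ber}(\Theta_{ij})\big).$$
Choose $c$ so that the last sum is at least $2c\|\Theta-\Omega\|_F^2/\rho$. Symmetrize, and apply contraction conditionally on $A$. The expectation in the lemma is then at most
$$\frac2\rho\,\mathbb E\sup_\Theta\Big\{C\langle\varepsilon\circ A,\Theta-\Omega\rangle-\frac c2\|\Theta-\Omega\|_F^2\Big\}\le\frac C\rho\,\mathbb E\|\varepsilon\circ A\|^2,$$
where $\circ$ is the entrywise product and we used $\operatorname{rank}(\Theta-\Omega)\le2K$. The norm bound, applied to the symmetric dilation of $\varepsilon\circ A$, gives $\mathbb E\|\varepsilon\circ A\|^2\le C(n\rho+\log n)\le Cn\rho$. ∎

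### E.3. Proof of Theorem 3(b)

The supremum in Lemma 6 is nonnegative. By Markov's inequality, we may assume that it is at most $n\sqrt{\log n}$ on $\mathcal E_n$. Write $|x|_0$ for the number of nonzero coordinates of $x$. By the law of large numbers, we may also assume that the averages of $|x_i^*|_0$ and $|y_j^*|_0$ converge to their means.

By (A.1), the oracle state has $\hat\Omega_{ij}=\Omega_{ij}+O(\rho/n)$, so its log likelihood is $\ell(\Omega)+O(n)$. Let $S^\circ$ be its value of $S$. By Lemma 2, every state in the theorem satisfies
$$c\|\hat\Omega-\Omega\|_F^2/\rho+(\tfrac12-\alpha)(S-S^\circ)\le o(n\log n).$$
Since $\alpha<1/2$, it follows that
$$\|\hat\Omega-\Omega\|_F\le Cn\rho\,\epsilon_n,\qquad\limsup\frac S{n\log n}\le\gamma\,\mathbb E|X|_0+(1-\gamma)\,\mathbb E|Y|_0.\tag{E.1}$$
Suppose that $\mathrm{err}/\epsilon_n\to\infty$ along a subsequence, and pass to the limit as in Appendix B.

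*Identifying the simplex.* For fixed $s>0$, a coordinate $x_i(k)>s$ contributes $(1-o(1))\log n$ to $S$. Letting $s\to0$ gives
$$\liminf\frac S{n\log n}\ge\gamma\,\mathbb E|U|_0+(1-\gamma)\,\mathbb E|V|_0.\tag{E.2}$$
By Lemma 3, $U=H_rX$ with $H_r$ nonsingular. Every vertex has positive mass, so the columns of $H_r$ lie in $\Delta$. As $\det H_r\ne0$, there is a permutation $\pi$ with $H_r(\pi(k),k)>0$ for all $k$. Hence $|H_rx|_0\ge|x|_0$ on $\Delta$. The inequality is strict at some vertex unless $H_r$ is a permutation matrix. The same holds for $H_c$.

Comparing (E.1) with (E.2), both $H_r$ and $H_c$ are permutation matrices. Relabel so that $U=X$ and $V=Y$.

*The rate.* The coordinates with positive true membership already contribute the whole right side of (E.2). So those with zero true membership contribute $o(n\log n)$ to $S$, and all but $o(n)$ of them have counts at most $\sqrt n$. Therefore each row community $k$ contains a set $I_k$ of at least $cn$ pure nodes with
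$$\|x_i-e_k\|_1\le Cn^{-1/2}\le C\epsilon_n.$$
Each column community $l$ contains a similar set $J_l$.

On $I_k\times J_l$ we have $\hat\Omega_{ij}-\Omega_{ij}=(B-P)(k,l)+O(\rho\epsilon_n)$. By (E.1), $\|B-P\|_1\le C\rho\epsilon_n$. For every row $i$ and every $j\in J_l$, we then have
$$\hat\Omega_{ij}-\Omega_{ij}=(x_i-x_i^*)'Pe_l+O(\rho\epsilon_n).$$
Summing squares and using (E.1) and (I1) gives $\|\hat\Pi_r-\Pi_r\|_F^2\le Cn\epsilon_n^2$. The same holds for the columns. Hence $\mathrm{err}\le C\epsilon_n$, a contradiction. ∎

### E.4. Proof of Corollary 1

If both sides have mixed nodes, then both laws are overlapping, and Theorem 1(a) applies.

Otherwise, say every row is pure. In the oracle state, replace $q_{ij}$ by $p_{ij}$ conditioned on the true row label. This is a product law. By (A.1) and (A.2), the conditioning event has probability $1-O(1/n)$, so $\mathrm{KL}(q_{ij}\|p_{ij})=O(1/n)$. The vEM maximum is therefore at least $\mathcal L^\circ-O(n)$. Every vEM state is also a grouped state, so Theorem 3(b) applies. ∎
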